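# Learning a Sparse Index When a Perfect One Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

An index classifies an instance by letting each active feature vote for a few classes. Madani, Connor, and Greiner (2009) proved that finding a best index is NP-hard when each feature may connect to at most a constant number $d$ of classes, and asked how well the optimum can be approximated. We determine the answer for samples that some sparse index classifies without error. With $k\ge d+2$ classes, linear programming attains accuracy $(d+1)/k$. We prove that exceeding $(d+1)/k+\varepsilon$ is NP-hard, even when the features are Boolean and a perfect index exists with unit weights and outdegree 1. For the harmonic rank, the corresponding threshold is $(1+o(1))k/\ln k$, attained by a randomized algorithm. The reduction is deterministic and polynomial in $k$ and $1/\varepsilon$. Hence both objectives are NP-hard to approximate within some fixed power of the sample size, and the loss is NP-hard to approximate within any factor.

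**Keywords:** index learning, many-class learning, hardness of approximation, sparse linear classifiers, ranking

## 1. Introduction

A system that recognizes thousands of classes cannot afford to examine all of them on every instance. An *index* avoids this cost. Each feature stores a short weighted list of classes, and an instance is classified by adding up the lists of its active features. The length of a feature's list, its *outdegree*, governs both memory and classification time. How much accuracy must an efficient learner give up in order to keep the lists short?

Madani et al. (2009) found that short lists work well on large text problems. They also proved that maximizing accuracy, or minimizing harmonic rank, is NP-hard under a constant bound on the outdegree (their Theorem 2). That theorem concerns exact optimization. They left open whether accuracy or loss admits a constant-ratio approximation, and whether the outdegree bound affects the complexity.

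Two difficulties are mixed in these questions: the sample may be noisy, and the classifier must be sparse. We remove the first by assuming that a sparse index classifies every instance correctly. A perfect *dense* index can then be found by linear programming, so any remaining difficulty is due to sparsity. One simple strategy is to keep the $d+1$ most frequent classes, separate them perfectly, and ignore the rest. We show that, in the worst case, no efficient learner does noticeably better.

The contributions of this paper are:

- The exact accuracy threshold $(d+1)/k$, for every fixed outdegree $d$ and every number of classes $k\ge d+2$, on samples that have a perfect index of outdegree 1.
- The asymptotically exact threshold $k/\ln k$ for the harmonic rank on the same samples.
- Polynomial-factor inapproximability of both objectives, and a dichotomy: deciding whether a perfect index of outdegree at most $d$ exists is easy for $k\le d+1$ and NP-hard for $k\ge d+2$.

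Section 2 reviews earlier work. Section 3 defines the problem, states the results, and outlines the reduction. Section 4 gives the matching algorithms, and Section 5 concludes. Appendix A contains the hardness proof, and Appendix B constructs a small sample space that the proof uses.

## 2. Related Work

The relevant work concerns index learning, the hardness of learning linear classifiers, and local consistency arguments.

The reduction of Madani et al. (2009) starts from set cover, uses two classes, and does not establish an approximation gap. Madani et al. (2007) proved approximation hardness for a different problem, in which an unweighted index filters candidates for separately trained classifiers.

With two classes, an index of outdegree 1 is a homogeneous halfspace. Results on halfspaces therefore already answer part of the questions above for noisy samples. The number of mistakes is NP-hard to approximate within any constant factor (Arora et al., 1997). It is NP-hard to reach accuracy $1/2+\varepsilon$ when accuracy $1-\varepsilon$ is possible (Guruswami and Raghavendra, 2009; Feldman et al., 2009). This remains true when the good classifier is a conjunction (Feldman et al., 2012), and when the learner may output any function of a constant number of halfspaces (Ghoshal and Saket, 2021). The last result also covers samples labeled perfectly by a two-term DNF. For multiclass linear classifiers with random label noise, Diakonikolas et al. (2025) prove statistical query lower bounds.

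These bounds apply to dense classifiers as well as sparse ones. For that reason they cannot extend to linearly separable samples, which linear programming solves. Our theorem concerns separable samples, and its threshold depends on the outdegree. We know of no earlier approximation gap for weighted indices in this setting.

Our proof borrows several ideas. Turning linear equations into Boolean examples, through random signed sums over disjoint copies, follows Guruswami and Raghavendra (2009). Ghoshal and Saket (2021) also compare differently labeled examples that share the same noise. Our equations include the consistency conditions of Sherali and Adams (1990). The argument that an unsatisfiable formula forces many local assignments to carry weight is related to the combinatorial gap theorem of Barto and Kozik (2022), and to the flat-level decoding of Guruswami et al. (2026). Appendix B combines limited independence and expander walks with the anti-concentration of geometric sequences, as used by Diakonikolas et al. (2010). The step specific to indices is to find one feature that must distinguish many pairs of classes at once. The PCP theorem is not needed.

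## 3. Many-Class Learning with Sparse Indices

A sample $S$ is a finite set of instances over a feature set $\mathcal F$ and the classes $[k]=\{1,\dots,k\}$, where $k\ge2$. Features are Boolean, so an instance is a set $x\subseteq\mathcal F$ of active features together with a true class $c_x$. We write $H_j=1+1/2+\dots+1/j$.

### 3.1 Index Definition and Use

An *index* is a nonnegative matrix $\mathbf W=(w_{f,c})$. Feature $f$ is *connected* to class $c$ if $w_{f,c}\ne0$. The *outdegree* of the index is the largest number of classes connected to one feature. On instance $x$, class $c$ has score
$$s_c=\sum_{f\in x}w_{f,c}.$$
The classes with positive score are retrieved and sorted by decreasing score. Let $\rho_x$ be the rank of $c_x$, with $\rho_x=\infty$ if it is not retrieved. Ties count against the true class.

Our lower bound allows the learner more freedom. A *generalized index* has real weights of either sign, and may add a fixed offset to the score of each class. It ranks all $k$ classes and breaks ties by a fixed order of its choice. Reading an index as a generalized index never worsens a rank.

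### 3.2 Evaluating an Index

We use the measures of Madani et al. (2009), with $x$ uniform in $S$:
$$R_j=\Pr_x[\rho_x\le j],\qquad MRR=E_x[1/\rho_x],\qquad HR=1/MRR.$$
Thus $R_1$ is the accuracy, $1-R_1$ is the loss, and $HR$ is the harmonic rank. An index is *perfect* if $R_1=1$, or equivalently $HR=1$. A sample is *separable* if some real weight matrix gives the true class the strictly highest score on every instance.

### 3.3 Computational Complexity of Approximate Index Learning

The following is our main result.

**Theorem 1** *Fix $d\ge1$. There is a deterministic algorithm that takes a 3-CNF formula $\Phi$, an integer $k\ge d+2$, and $\varepsilon>0$ with $1/\varepsilon$ an integer, and runs in time polynomial in $|\Phi|$, $k$, and $1/\varepsilon$. It outputs a Boolean sample with $k$ classes of equal size such that:*

*(a) If $\Phi$ is satisfiable, there is a perfect index of outdegree 1 whose nonzero weights all equal 1.*

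*(b) If $\Phi$ is unsatisfiable, every generalized index of outdegree at most $d$ satisfies*
$$R_j\le\frac{d+j}{k}+\varepsilon\quad\text{for all }j\ge1,\qquad MRR\le\frac{d+H_{k-d}}{k}+\varepsilon .$$

The proof is in Appendix A. Its outline is as follows. The features are divided into many identical blocks, each carrying a system of linear equations derived from $\Phi$. The instances come in groups of $k$, one per class. The members of a group share all their features except one, which lies in a distinguished block and identifies the class.

Consider the difference between the weight columns of two classes. If it violates the equations in the distinguished block, the shared features almost always overwhelm the identifying feature. The two classes then keep the same order throughout the group. If $\Phi$ is unsatisfiable, we show that some $d$ classes meet every pair whose difference nearly satisfies the equations. The other $k-d$ classes therefore have a fixed order within the group, and only one of them can come first.

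Simple algorithms match these bounds.

**Theorem 2** *Let $1\le d\le k-1$.*

*(a) Given a separable sample, an index of outdegree at most $d$ with $R_1\ge(d+1)/k$ can be found in polynomial time.*

*(b) Given a sample that has a perfect index of outdegree at most $d$, a randomized polynomial-time algorithm finds an index of outdegree at most 1 with*
$$E[MRR]\ge\frac{\ln k-\ln(2dH_k^2)-2}{k}.$$

**Corollary 3** *Fix $d\ge 1$, and require the output index to have outdegree at most $d$. Statements (a) to (c) concern samples that have a perfect index of outdegree 1.*

*(a) Unless P = NP, for each fixed $k\ge d+2$ the best accuracy that can be guaranteed in polynomial time is exactly $(d+1)/k$. In particular, the loss cannot be approximated within any factor.*

*(b) Unless NP = RP, the best expected MRR that can be guaranteed in randomized polynomial time is $(1+o(1))(\ln k)/k$ as $k\to\infty$.*

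*(c) There is $\alpha=\alpha(d)>0$ such that, when $k$ is part of the input, approximating either $R_1$ or $HR$ within a factor $|S|^\alpha$ is NP-hard.*

*(d) Deciding whether an arbitrary sample has a perfect index of outdegree at most $d$ is in P for $k\le d+1$, and is NP-hard for each $k\ge d+2$.*

**Proof** An index can be evaluated in polynomial time, and one that exceeds a bound in Theorem 1(b) certifies that $\Phi$ is satisfiable. If its expected performance exceeds the bound by a positive constant, it exceeds the bound with constant probability. With Theorem 2, this gives (a) and (b).

For (c), take $k=\max(|\Phi|,d+2)$ and $\varepsilon=1/k$. Then $|S|\le k^C$ for a constant $C=C(d)$. In the unsatisfiable case, $R_1\le(d+2)/k$ and $HR\ge k/(d+1+H_k)$. Both gaps exceed $\sqrt k$ for large $k$, so $\alpha=1/(2C)$ suffices.

For (d), Theorem 2(a) with outdegree $k-1$ shows that, when $k\le d+1$, a perfect index exists exactly if the sample is separable. This is a linear feasibility problem. The hardness is immediate from Theorem 1. ■

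## 4. Algorithms That Attain the Thresholds

### 4.1 Accuracy

Subtracting a constant from all the weights of a feature does not change differences between scores. This saves one connection per feature.

**Proof of Theorem 2(a)** Let $K$ consist of the $d+1$ most frequent classes. Find real numbers $u_{f,c}$, for $c\in K$, such that
$$\sum_{f\in x}(u_{f,c_x}-u_{f,c})\ge1\qquad\text{whenever }c_x\in K\text{ and }c\in K\setminus\{c_x\}.$$
A rescaled separating matrix shows that this linear program is feasible. Put $w_{f,c}=u_{f,c}-\min_{c'\in K}u_{f,c'}$ for $c\in K$, and $w_{f,c}=0$ otherwise. Each row is nonnegative and has at most $d$ nonzero entries.

If $c_x\in K$, the true class leads the other classes of $K$ by at least 1. Its score is therefore positive, so it also leads the classes outside $K$. These instances form at least a fraction $(d+1)/k$ of the sample. ■

For generalized indices, the same method matches every bound on $R_j$ with $d+j\le k$. Give sufficiently large offsets to the $j-1$ most frequent classes, and separate the next $d+1$ as above.

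### 4.2 Harmonic Rank

Random connections serve instances with many active features, and a linear program serves those with few.

**Proof of Theorem 2(b)** We first connect each feature to at most one class, in one of two ways.

With probability $1/H_k$, solve the linear program
$$y_{f,c}\ge0,\qquad \sum_c y_{f,c}\le1\ \ (f\in\mathcal F),\qquad \sum_{f\in x}y_{f,c_x}\ge\frac1d\ \ (x\in S).$$
It is feasible: put $1/d$ on each connection of the perfect index. Independently for each $f$, choose class $c$ with probability $y_{f,c}$, and no class with the remaining probability.

Otherwise, connect each feature to an independent uniform class.

In either case, independently number the classes in uniformly random order. Give weight $(|\mathcal F|+1)^i$ to all connections of the class numbered $i$. On every instance, the retrieved classes are then ranked by decreasing number.

Let $\ell=\lceil k/(2dH_k^2)\rceil$, and suppose first that $|x|<\ell$. The first method retrieves $c_x$ with probability at least $1-e^{-1/d}\ge1/(2d)$. Given this, $c_x$ comes first with probability at least $1/|x|$. Hence
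$$E[1/\rho_x]\ge\frac1{2d|x|H_k}\ge\frac{H_k}{k}.$$

Now suppose that $|x|\ge\ell$, and let $Z$ be the number of classes retrieved under the second method. By symmetry among the classes, the expected reciprocal rank under that method is $E[H_Z]/k$. Reveal the active features one at a time. The $i$th retrieves a new class with probability at least $1-(i-1)/k$, and in that event it increases $H_Z$ by at least $1/i$. Thus $E[H_Z]\ge H_\ell-1$, and
$$E[1/\rho_x]\ge\Big(1-\frac1{H_k}\Big)\frac{H_\ell-1}{k}\ge\frac{H_\ell-2}{k}.$$
Since $H_\ell\ge\ln k-\ln(2dH_k^2)$, averaging over $x$ completes the proof. ■

## 5. Conclusions

A bound on the outdegree is by itself a source of hardness. Even when one connection per feature suffices for perfect classification, an efficient learner with $d$ connections can guarantee only the accuracy of handling $d+1$ classes.

Several questions remain. The exponent of our reduction grows rapidly with $d$, so we do not cover outdegrees that grow polynomially with the input. The two bounds on $MRR$ differ in lower-order terms. Our hard instances also have polynomially many active features. Finding the thresholds for short instances may help explain why sparse indices are learned so easily on text.

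## Appendix A. NP-Hardness of Approximation

We prove Theorem 1. Let $\Phi$ have variables $1,\dots,n$, with $n\ge1$, and nonempty clauses on at most three variables each. Set
$$r=2^{d+1},\qquad L=3r^4,\qquad \eta=4^{-L}/2.$$
These constants depend only on $d$. We describe one block of features, then build the sample, and then prove the two directions.

### A.1 Features and Tests in One Block

Let $\mathcal F_0$ be the set of pairs $(A,\varphi)$, where $A\subseteq[n]$, $|A|\le L$, and $\varphi:\{0,1\}^A\to\{0,1,\dots,k\}$ is not identically zero. There are at most $(n+1)^L(k+1)^{2^L}$ such pairs. Given a satisfying assignment $z$, we intend to connect $(A,\varphi)$ to the class $\varphi(z|_A)$, with 0 meaning no connection.

The *atom* $[A,a,c]$ is the feature whose function equals $c\in[k]$ at the assignment $a$ and is zero elsewhere. Let $g_c$ be the atom with $A=\emptyset$ and class $c$.

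A *test* $\tau$ consists of a feature $f_\tau$ and a set of features $Q_\tau$. We include all tests of three kinds:

1. $f_\tau=(A,\varphi)$ is not an atom, and $Q_\tau=\{[A,a,\varphi(a)]:\varphi(a)\ne0\}$.
2. $f_\tau=[A,a,c]$ with $|A|<L$, and, for some variable $i\notin A$, $Q_\tau$ consists of the two atoms $[A\cup\{i\},a',c]$ in which $a'$ extends $a$.
3. $f_\tau=[A,a,c]$, where $a$ falsifies a clause whose variables all lie in $A$, and $Q_\tau=\emptyset$.

Repeat tests if necessary so that their number $J$ is a power of two, and identify them with $[J]$. The number $J$ is polynomial in $n$ and $k$. For $u\in\mathbb R^{\mathcal F_0}$, define
$$D_\tau(u)=u(f_\tau)-\sum_{f\in Q_\tau}u(f),\qquad \operatorname{err}(u)=\max_\tau|D_\tau(u)|,\qquad \operatorname{mass}(u)=\max_c|u(g_c)|.$$
Call $u$ *faithful* if $\operatorname{err}(u)<\eta\operatorname{mass}(u)$. A faithful vector has positive mass.

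We use the Littlewood–Offord lemma of Erdős (1945). If $s$ real numbers each have absolute value at least $\beta>0$, then a uniformly random subset sum lies in any given open interval of length $\beta$ with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}$. This is less than $1/\sqrt s$.

**Lemma 4** *If $\Phi$ is unsatisfiable and $u_1,\dots,u_r$ are faithful, then some $f\in\mathcal F_0$ has $u_j(f)\ne0$ for every $j$.*

**Proof** Rescale each vector to have mass 1. First consider one of them, $u$, and fix a class $c$ with $|u(g_c)|=1$. For $|A|\le L$, call $a\in\{0,1\}^A$ *heavy* if $|u([A,a,c])|\ge4^{-|A|}$. The empty assignment is heavy. We note three facts.

(i) *A heavy assignment falsifies no clause contained in its domain.* This follows from the tests of the third kind, since $\eta<4^{-L}$.

(ii) *If $A\subseteq B$ and $|B|\le L$, every heavy assignment on $A$ has a heavy extension to $B$.* It suffices to add one variable. By a test of the second kind, the values of $u$ at the two extensions have a sum of absolute value at least $4^{-|A|}-\eta\ge4^{-|A|}/2$. One of them therefore has absolute value at least $4^{-|A|-1}$.

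(iii) *If $|A|\le L-3$, we can add at most three variables to $A$ so that the number of heavy assignments strictly increases.* By (ii), there is a heavy $a$ on $A$. For each $i\notin A$, choose a bit $z_i$ such that extending $a$ by $z_i$ alone gives a heavy assignment. Together with $a$, these bits form a full assignment $z$. It falsifies some clause, whose set of variables we call $B$.

Take a heavy extension $a'$ of $a$ to $A\cup B$. By (i), $a'$ differs from $z$ at some $i\in B\setminus A$. The extension of $a$ by $z_i$ also has a heavy extension to $A\cup B$, and this differs from $a'$. Thus $a$ has at least two heavy extensions. Every other heavy assignment on $A$ has at least one, which proves (iii).

Starting from the empty set and repeating (iii), we find a set of at most $3r^3$ variables with at least $r^3$ heavy assignments. Do this for each $u_j$, with its own class $c_j$, and let $A$ be the union of the $r$ sets. Then $|A|\le L$, and by (ii) each $u_j$ has at least $r^3$ heavy assignments on $A$. We can therefore choose disjoint sets $U_1,\dots,U_r\subseteq\{0,1\}^A$, where $U_j$ consists of $r^2$ assignments that are heavy for $u_j$.

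Choose $\varphi$ at random. Independently for each $j$ and each $a\in U_j$, let $\varphi(a)$ be $c_j$ or 0 with equal probability. Let $\varphi$ be zero elsewhere. Consider
$$X_j=\sum_{a:\varphi(a)\ne0}u_j([A,a,\varphi(a)]).$$
Given the choices outside $U_j$, this is a constant plus a random subset sum of $r^2$ numbers, each of absolute value at least $4^{-L}=2\eta$. Hence $\Pr[|X_j|<\eta]<1/r$.

Some $\varphi$ thus has $|X_j|\ge\eta$ for all $j$. It is not identically zero, so $f=(A,\varphi)$ is a feature. We have $|u_j(f)-X_j|<\eta$, trivially if $f$ is an atom and by a test of the first kind otherwise. Therefore $u_j(f)\ne0$ for all $j$. ■

The next lemma is the only place where the outdegree bound is used. For a matrix with rows indexed by $\mathcal F_0$, call a pair of classes *faithful* if the difference of their columns is faithful.

**Lemma 5** *Let $\Phi$ be unsatisfiable, and let a real $\mathcal F_0\times[k]$ matrix have at most $d$ nonzero entries per row. Then some set of $d$ classes meets every faithful pair.*

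**Proof** We use a standard fact: a graph with no vertex cover of size at most $t$ has a subgraph with the same property and at most $2^{t+1}-1$ edges. For $t=0$, take one edge. For $t>0$, take an edge $\{v,v'\}$. Deleting either $v$ or $v'$ leaves a graph with no cover of size at most $t-1$. Take the two subgraphs supplied by induction, together with $\{v,v'\}$. A cover of their union contains one of $v,v'$ and needs at least $t$ further vertices.

Suppose the lemma fails. Then there is a nonempty family of fewer than $r$ faithful pairs that has no cover of size at most $d$. Apply Lemma 4 to their column differences, with repetitions to make $r$ vectors. We obtain a feature $f$ with $w_{f,c}\ne w_{f,c'}$ for every pair $\{c,c'\}$ in the family. So $f$ is connected to a member of each pair. The classes connected to $f$ form a cover of size at most $d$, a contradiction. ■

### A.2 The Instances

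We use $N$ copies of $\mathcal F_0$, called *blocks*. An *arrangement* $\omega$ consists of a distinguished block $b_0\in[N]$ and nonempty lists $\Lambda_1,\dots,\Lambda_m$ of triples
$$(b,\tau,\sigma)\in[N]\times[J]\times\{-1,1\}.$$
No block may occur twice in an arrangement, counting $b_0$. For a function $D:[N]\times[J]\to\mathbb R$, put
$$e(b)=\max_\tau|D(b,\tau)|,\qquad V_i=\sum_{(b,\tau,\sigma)\in\Lambda_i}\sigma D(b,\tau).$$

The following lemma says that the violations in the other blocks usually dominate those in the distinguished block. It is proved in Appendix B.

**Lemma 6** *Given a power of two $J$ and an integer $1/\delta\ge2$, one can construct integers $N$ and $m=O(\log(1/\delta))$, and a nonempty list $\Omega$ of arrangements, in time polynomial in $J/\delta$, with the following property. For every $D$, all but at most a fraction $\delta$ of the entries of $\Omega$ satisfy either $e(b_0)=0$ or*
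$$\Pr_{\xi\in\{0,1\}^m}\Big[\Big|y+\sum_{i=1}^m\xi_iV_i\Big|\le\frac{e(b_0)}{\delta}\Big]\le\delta\qquad\text{for every }y\in\mathbb R.\tag{1}$$

Apply the lemma with $\delta=\min(\eta,\varepsilon/k^2)$. The features of the sample are $[N]\times\mathcal F_0$, together with one *tag* feature for each entry of $\Omega$.

For a test $\tau$ with $f_\tau=(A,\varphi)$, let the *padding* $P_\tau$ consist of the $k-1$ features obtained by applying a nontrivial cyclic shift of $[k]$ to the nonzero values of $\varphi$. The sets $\{f_\tau\}$, $Q_\tau$, and $P_\tau$ are pairwise disjoint. Indeed, the shifts of a nonzero function are distinct. In a test of the first kind, only $Q_\tau$ contains atoms, and in a test of the second kind, $Q_\tau$ uses a different set of variables.

For $\omega\in\Omega$ and $\xi\in\{0,1\}^m$, let $x(\omega,\xi)$ contain the tag of $\omega$. For each $i$ and each $(b,\tau,\sigma)\in\Lambda_i$, it also contains the copy in block $b$ of
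$$P_\tau\cup\{f_\tau\}\quad\text{if }\sigma(2\xi_i-1)=1,\qquad\qquad P_\tau\cup Q_\tau\quad\text{otherwise}.$$
The *group* of $(\omega,\xi)$ consists of the $k$ instances
$$x(\omega,\xi)\cup\{(b_0,g_c)\}\quad\text{with true class }c,\qquad c\in[k].$$

The sample $S$ is the union of all groups. An instance determines its entry $\omega$ through the tag, each $\xi_i$ through the presence of a feature $f_\tau$, and its class through block $b_0$. So the instances are distinct, and $|S|=k2^m|\Omega|$. The construction takes time polynomial in $|\Phi|$, $k$, and $1/\varepsilon$.

### A.3 The Two Directions

**Proof of Theorem 1** Suppose that $z$ satisfies $\Phi$. In every block, connect $(A,\varphi)$ to $\varphi(z|_A)$ with weight 1, unless that value is zero. Leave the tags unconnected.

For each of the three kinds of test, $Q_\tau$ contributes the same scores as $f_\tau$. For the third kind, both contribute zero because $z$ falsifies no clause. Also, $P_\tau\cup\{f_\tau\}$ contributes either 1 to every class or 0 to every class. Hence all classes have equal scores on $x(\omega,\xi)$. The feature $(b_0,g_c)$ adds 1 to class $c$ alone, so the index is perfect. This proves (a).

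For the reverse direction, suppose that $\Phi$ is unsatisfiable, and fix a generalized index of outdegree at most $d$. Call a pair of classes *stable* in a group if the two classes have the same relative order on all $k$ of its instances.

Fix a pair $\{c,c'\}$. Let $u_b$ be column $c$ minus column $c'$, restricted to block $b$, and put $D(b,\tau)=D_\tau(u_b)$. Then $e(b)=\operatorname{err}(u_b)$. Changing $\xi_i$ from 0 to 1 changes $s_c-s_{c'}$ by exactly $V_i$. On $x(\omega,\xi)$ we therefore have
$$s_c-s_{c'}=y_\omega+\sum_i\xi_iV_i,\tag{2}$$
where $y_\omega$ does not depend on $\xi$. The offsets, the tag, and the padding are all included in $y_\omega$.

On each instance of the group, the score difference is within $\operatorname{mass}(u_{b_0})$ of (2). So the pair is stable if this mass is zero, or if (2) exceeds it in absolute value. If the pair is neither stable nor faithful in block $b_0$, it follows that $e(b_0)\ge\eta\operatorname{mass}(u_{b_0})>0$ and
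$$\Big|y_\omega+\sum_i\xi_iV_i\Big|\le\operatorname{mass}(u_{b_0})\le\frac{e(b_0)}{\eta}\le\frac{e(b_0)}{\delta}.$$
By Lemma 6, this happens in at most a fraction $2\delta$ of the groups.

Take a union bound over the pairs. Outside a fraction $2\delta\binom k2\le\varepsilon$ of the groups, every pair is either stable or faithful in the distinguished block. Consider a group with this property. Lemma 5, applied to its distinguished block, gives $d$ classes that meet every faithful pair. The other $k-d$ classes have the same relative order throughout the group. The $i$th of them therefore has rank at least $i$ on its own instance.

In this group, at most $d+j$ instances have rank at most $j$, and the reciprocal ranks sum to at most $d+H_{k-d}$. The exceptional groups contribute at most $\varepsilon$ to either average. This proves (b). ■

## Appendix B. A Small Space of Arrangements

We prove Lemma 6. The lists $\Lambda_i$ will have geometrically increasing lengths. Many of the sums $V_i$ will then have geometrically increasing magnitudes, which keeps their subset sums far apart.

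We first locate the scale of one sum. For a symmetric random variable $Z$ with finite support, define
$$\psi(t)=E\big[\min(1,Z^2/t^2)\big],\qquad t>0.$$
This function is continuous and nonincreasing, and tends to zero as $t\to\infty$. It also satisfies
$$\psi(st)\ge\psi(t)/s^2\qquad\text{for }s\ge1.\tag{3}$$

**Lemma 7** *Let $V=Z_1+\dots+Z_T$, where each $Z_i$ is distributed as $Z$.*

*(a) If the $Z_i$ are pairwise independent, then $\Pr[|V|>t]\le T\psi(t)$.*

*(b) If they are 4-wise independent and $T\psi(t)=2^{-6}$, then $\Pr[|V|\ge t/16]\ge3\cdot2^{-10}$.*

**Proof** For (a), some $|Z_i|$ exceeds $t$ with probability at most $T\Pr[|Z|>t]$. The variables $Z_i\mathbf 1[|Z_i|\le t]$ have mean zero. By Chebyshev's inequality, their sum exceeds $t$ in absolute value with probability at most $T\,E\big[Z^2\mathbf 1[|Z|\le t]\big]/t^2$. These two bounds add up to $T\psi(t)$.

For (b), rescale so that $t=1$, and put $\kappa=2^{-6}$. Let $Y_i$ be the point of $[-1,1]$ nearest to $Z_i$, and let $Y=\sum_iY_i$. Symmetry and 4-wise independence give $E[Y^2]=\kappa$ and $E[Y^4]\le\kappa+3\kappa^2\le2\kappa$. By the Paley–Zygmund inequality,
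$$\Pr[|Y|\ge1/16]=\Pr[Y^2\ge\kappa/4]\ge\frac9{16}\cdot\frac{\kappa^2}{2\kappa}\ge\frac\kappa4.$$

Let $\mathcal B$ be the event that some $i$ has both $|Z_i|>1$ and $|V-Z_i|>1/2$. Given $Z_i$, the other variables keep their distributions and are pairwise independent. Part (a) and (3) give
$$\Pr[\mathcal B]\le T\psi(1)\cdot T\psi(1/2)\le4\kappa^2.$$
Outside $\mathcal B$, either all $|Z_i|\le1$, in which case $V=Y$, or else $|V|>1/2$. Thus $\Pr[|V|\ge1/16]\ge\kappa/4-4\kappa^2=3\cdot2^{-10}$. ■

We also use two published facts about expanders. First, there is a constant $\lambda<1$ such that, for every $M$, one can construct in time polynomial in $M$ an 8-regular multigraph on $M^2$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. These are the Margulis–Gabber–Galil graphs (see Hoory et al., 2006, Section 8).

Second, let $p_1,\dots,p_m$ be a random walk on such a graph from a uniform starting vertex. Let $\chi_1,\dots,\chi_m$ be functions from the vertices to $[0,1]$, with means $\mu_1,\dots,\mu_m$. Then, for $\beta>0$ (Healy, 2008),
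$$\Pr\Big[\Big|\sum_i\chi_i(p_i)-\sum_i\mu_i\Big|\ge\beta m\Big]\le2\exp\big(-\beta^2(1-\lambda)m/4\big).\tag{4}$$

**Proof of Lemma 6** *Construction.* Put $\gamma=\delta/4$ and $q=\lceil\log_2(1/\delta)\rceil$. Choose $m=O(\log(1/\delta))$ so that $2^{-10}m\ge2q+4$, and so that the right side of (4) is at most $\gamma$ for $\beta=2^{-10}$. Set
$$T_i=(J/\gamma)\,2^{16i}\quad(1\le i\le m),\qquad T=\sum_iT_i.$$
Let $N$ be the least power of two that is at least $(T+1)^2/\gamma$. Identify the triples in $[N]\times[J]\times\{-1,1\}$ with the elements of the field $\mathbb K$ of size $2NJ$. Fix $T$ distinct points $\alpha_{i,\ell}\in\mathbb K$, for $i\le m$ and $\ell\le T_i$. Identify the $|\mathbb K|^4$ polynomials of degree at most 3 over $\mathbb K$ with the vertices of an expander as above.

Independently choose a uniform block $b_0$, a uniform polynomial $h$ of degree at most 1, and a random walk $p_1,\dots,p_m$. Let $\Lambda_i$ be the list of triples
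$$(p_i+h)(\alpha_{i,\ell}),\qquad 1\le\ell\le T_i.$$
There are $N|\mathbb K|^6\,8^{m-1}$ equally likely outcomes, a number polynomial in $J/\delta$. Let $\Omega$ list the outcomes in which no block occurs twice.

For a fixed walk, the randomness of $h$ makes the $T$ triples uniform and pairwise independent. A block is therefore repeated, counting $b_0$, with probability at most $(T+1)^2/N\le\gamma$. It remains to show, for each $D$, that the conclusion of the lemma fails with probability at most $2\gamma$ before these outcomes are removed. The failing fraction of $\Omega$ is then at most $2\gamma/(1-\gamma)\le\delta$.

*The distinguished block.* Call $b_0$ *typical* if at least $\gamma N$ blocks $b$ have $e(b)\ge e(b_0)$. Fewer than $\gamma N$ blocks are atypical, as one sees by considering an atypical block with the least value of $e$. Fix $h$ and a typical $b_0$ with $e(b_0)>0$, and rescale $D$ so that $e(b_0)=1$. It suffices to show that (1) fails with probability at most $\gamma$ over the walk.

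*The scales.* Let $Z=\sigma D(b,\tau)$ for a uniform triple, and define $\psi$ from $Z$. Typicality gives $\psi(1)\ge\Pr[|Z|\ge1]\ge\gamma/J$, so $T_i\psi(1)\ge1$. By continuity there are $1<t_i<t_i'$ with
$$T_i\psi(t_i)=2^{-6},\qquad T_i\psi(t_i')=2^{-10}.$$
Since $\psi(t_{i+1})=2^{-12}\psi(t_i')$, monotonicity and (3) imply
$$t_{i+1}\ge64\,t_i'.\tag{5}$$

Call $i$ a *hit* if $t_i/16\le|V_i|\le t_i'$. This event depends only on $p_i$. For uniform $p_i$, the triples of $\Lambda_i$ are uniform and 4-wise independent. By Lemma 7, $i$ is a hit with probability at least $3\cdot2^{-10}-2^{-10}=2^{-9}$. By (4), except with probability $\gamma$, there are at least $2^{-10}m\ge2q+4$ hits.

*Anti-concentration.* Suppose there are that many hits. The first has $|V_i|\ge1/16$. By (5), the magnitude at each later hit is at least four times that at the previous one. Each of the last $q$ hits therefore has
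$$|V_i|\ge4^{q+4}/16\ge16/\delta.$$
Fix all bits of $\xi$ except those at these $q$ hits. Consider two different settings of the remaining bits, and let $i$ be the last position where they differ. The corresponding sums differ by at least
$$|V_i|\Big(1-\frac14-\frac1{16}-\cdots\Big)=\frac23|V_i|>\frac2\delta.$$
For any $y$, at most one of the $2^q$ settings can thus satisfy $|y+\sum_i\xi_iV_i|\le1/\delta$. Since $2^{-q}\le\delta$, this proves (1). ■
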